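# The Price of Domain Knowledge in Stochastic Finite Learning of the Pattern Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rossmanith and Zeugmann showed that the pattern languages are stochastically finitely learnable from positive examples with i.i.d. substitutions. Their learner is given a lower bound $\alpha_*$ on the probability $\alpha$ that a substitution is a single letter, and a bound on the bias of that letter. It reads at least $\alpha_*^{-|\pi|}$ examples of the target $\pi$. We study how far this can be improved, keeping the bound on the bias fixed.

For the lower bounds, we construct a $k$-variable pattern and a pattern with fewer variables whose examples are *exactly* equally distributed once the strings shorter than $k$ are discarded. It follows that every learner needs $\Omega(\alpha^{1-k})$ examples in the worst case, even if their expected length is at most $k^2/\alpha$. For even $k$, fixed $\alpha\le 1/2$ and error probability $\delta\le1/3$, the optimal expected number of examples is $\alpha_*^{-1}\alpha^{-k}\ln(1/\delta)$ up to factors polynomial in $k$. A stopping rule for the Lange–Wiehagen algorithm attains this bound without knowing $k$ or $\alpha$.

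For fixed $k\ge2$ and $\alpha\le1/2$, the cost as $\alpha_*\to0$ depends on the *least prime factor* $p$ of $k$. It is $\frac pk\alpha^{p-k}\alpha_*^{-1}\ln(1/\delta)$, up to a factor that tends to $1$ as $\delta\to0$, provided $\frac pk\alpha^{p-k}$ exceeds a constant determined by the bias. For prime $k$ the exponential factor disappears from the leading term.

**Keywords:** Inductive Learning, Pattern Languages, Stochastic Finite Learning, Lower Bounds, Infinite Divisibility

## 1. Introduction

Imagine that you run a learning algorithm on random examples and must decide when to switch it off. You know something about the source of the examples, but your knowledge is cautious, and the source may be much better than you can guarantee. How much do you pay for your caution?

Rossmanith and Zeugmann [12] introduced *stochastic finite learning*, in which a learner stops by itself and is exactly correct with probability at least $1-\delta$. They applied it to Angluin's [1] pattern languages. An example is obtained by replacing the $k$ variables of a pattern $\pi$ by independent strings with a common distribution. Let $\alpha$ be the probability that such a string is a single letter, and let $\hat\alpha=1/\alpha$. For a fixed bound on the bias of the letters, they showed that the algorithm of Lange and Wiehagen [10] (LWA for short) converges after $O(\hat\alpha^k\log k)$ examples on average.

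To stop, their learner uses a known bound $\alpha_*\le\alpha$. It then reads at least $\hat\alpha_*^{|\pi|}$ examples, where $\hat\alpha_*=1/\alpha_*$. If $k$ is known, it reads $O(\hat\alpha_*^k\log k\log(1/\delta))$ examples. Thus stopping replaces the true base $\hat\alpha$ by the cautious base $\hat\alpha_*$, and in general also the exponent $k$ by $|\pi|$. Even the term $\hat\alpha^k$ might look avoidable, since the LWA ignores all but the shortest examples.

Zeugmann [15] surveys this approach. Faster learners are known for subclasses under other assumptions on the distribution. Reischuk and Zeugmann [11] treat one-variable patterns, and Case *et al.* [3] treat erasing regular patterns with constant blocks of a fixed length. The algorithm of Kearns and Pitt [9] and the conditional hardness result of Schapire [13] concern approximate learning from labeled data. Our hard instances are sums of independent integer random variables. Daskalakis *et al.* [4] learn such sums in total variation, for summands of bounded range, from a number of samples independent of the number of summands. That task does not require identifying the number of summands, as ours does. We know of no published improvement of the bounds of [12] for all patterns and their class of distributions, and of no published exponential lower bound for arbitrary learners in that setting.

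Our results are as follows. The bound on the bias is fixed throughout.

(1) *The base $\hat\alpha$ is optimal.* For suitable distributions, the examples of $x_1\cdots x_k$ are distributed exactly like the non-shortest examples of $x_1\cdots x_{k-1}$, and they have expected length at most $\hat\alpha k^2$. Hence no learner for the patterns with at most $k$ variables can reduce the base, even if it is allowed any polynomial factor in the example length. This holds for limit learners, too.

(2) *Caution has to be paid for only once.* A new stopping rule for the LWA learns all pattern languages from $O(k\hat\alpha_*\hat\alpha^k\ln(k\hat\alpha/\delta))$ examples on average. For even $k$, fixed $\alpha\le1/2$ and $\delta\le1/3$, this is optimal for every $\alpha_*\le\alpha$ up to a factor $O(k^2\log k)$.

(3) *The exact price depends on the divisors of $k$.* Let $\alpha\le1/2$, and let $p$ be the least prime factor of $k$. As $\alpha_*\to0$ and then $\delta\to0$, the optimal coefficient of $\hat\alpha_*\ln(1/\delta)$ is $\frac pk\hat\alpha^{k-p}$, provided this number exceeds a constant given by the bias. For instance, take $\alpha=1/2$ and unbiased binary letters. The coefficient is $2^{98}/50$ for 100 variables, but less than $3.5$ for 101 variables.

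The main new ingredients are the exact constructions in Section 3, and Lemmas 4 and 5, which show that wrong hypotheses are contradicted often. The remaining tools are classical. Lemma 1 is Wald's [14] change-of-measure argument. Lemma 2 uses the usual criterion for infinite divisibility on the integers (cf. Feller [6], Section XII.2). Testing successive hypotheses for longer and longer follows Angluin's [2] simulation of equivalence queries by sampling.

## 2. Preliminaries

Let $\mathcal A$ be a finite alphabet with at least two letters. A *pattern* is a non-empty string of letters and variables. Its language $L(\pi)$ consists of the strings obtained by substituting non-empty strings over $\mathcal A$ for the variables. We identify patterns that differ by a renaming of variables. Then different patterns have different languages [1].

We write $Pat_k$ for the set of patterns with exactly $k$ different variables, and we put $\pi_k=x_1\cdots x_k$. The $s$-th symbol of a string or pattern $w$ is $w(s)$. The set of strings of length $|\pi|$ in $L(\pi)$ is $L(\pi)_{min}$.

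Let $d$ be a distribution on $\mathcal A^+$. Substituting independent strings $u_1,\dots,u_k$ with distribution $d$ into $\pi\in Pat_k$ gives a random example $w$. We denote its distribution by $P_{\pi,d}$ and its length by $\Lambda$. Different examples are independent. If the $i$-th variable occurs $\nu_i$ times, then
$$\Lambda=|\pi|+\sum_i\nu_i(|u_i|-1).$$
We call $(|u_1|,\dots,|u_k|)$ the *length vector*, and the resulting value of $\Lambda$ its *level*. As in [12], let
$$\alpha(d)=\sum_{a\in\mathcal A}d(a),\qquad \beta(d)=\sum_{a\in\mathcal A}d(a)^2\big/\alpha(d)^2 .$$

We fix $\beta_*$ with $1/|\mathcal A|\le\beta_*<1$, and we set $\gamma=1-\sqrt{\beta_*}$. For $0<\alpha<1$, let $\mathcal D(\alpha)$ be the class of all $d$ with finite expected length, $\alpha(d)\ge\alpha$ and $\beta(d)\le\beta_*$. Under such a distribution, given that a substitution is a single letter, no letter has probability above $1-\gamma$.

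DEFINITION 1 (cf. [12]). An *$(\alpha_*,\delta)$-learner* reads examples one at a time. For every pattern $\pi$ and every $d\in\mathcal D(\alpha_*)$, it stops with probability one, and it outputs $\pi$ with probability at least $1-\delta$. We denote the number of examples read by $N$.

DEFINITION 2. For $0<\alpha_*\le\alpha<1$, let
$$S(k,\alpha,\alpha_*,\delta)=\inf_M\ \sup\{E[N]\mid \pi\in Pat_k,\ d\in\mathcal D(\alpha)\},$$
where $M$ ranges over all $(\alpha_*,\delta)$-learners.

So a learner must be reliable on everything its domain knowledge allows, and we measure its cost on targets with $k$ variables and true parameter at least $\alpha$. Our lower bounds hold for randomized learners of unlimited computing power. Our algorithms are not given $k$ or $\alpha$. In time bounds we use the machine model of [12] and charge unit cost for arithmetic on counters and thresholds. We always assume $0<\delta<1/2$, and we put
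$$\lambda_\delta=(1-\delta)\ln\frac{1-\delta}{\delta}.$$
Note that $\lambda_\delta/\ln(1/\delta)\to1$ as $\delta\to0$.

Next, we describe the LWA. Write the shortest examples seen so far as the rows of a matrix. The hypothesis $\tau$ has one symbol for each column. A constant column gives its letter. The other columns give variables, and two of them give the same variable iff they are equal. The hypothesis can be updated in time linear in the length of the new example ([12], Theorem 1).

We say that $w$ *confirms* $\tau$ if $w\in L(\tau)_{min}$. It *refutes* $\tau$ if $|w|\le|\tau|$ and $w\notin L(\tau)_{min}$. The LWA changes its hypothesis exactly when it is refuted, and a refutation by a string of length $|\tau|$ increases the number of variables. For a target $\pi\in Pat_k$, every hypothesis $\tau\ne\pi$ is either longer than $\pi$, or has length $|\pi|$ and fewer than $k$ variables.

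PROPOSITION 1 (Rossmanith and Zeugmann [12], Lemma 2 and Theorem 9). *Let $k\ge1$, $\pi\in Pat_k$ and $d\in\mathcal D(\alpha)$. The number $C$ of examples until the LWA reaches $\pi$ satisfies*
$$E[C]\le\hat\alpha^k\Big(\frac{2\ln k+3}{\ln(1/\beta_*)}+2\Big)=O\big(\hat\alpha^k\ln(2k)/\gamma\big).$$

We also need two standard inequalities. By Harris's inequality [7] (cf. [5]), two downward closed sets $A,B$ of integer vectors satisfy $\mu(A\cap B)\ge\mu(A)\mu(B)$ under every product distribution $\mu$. By Hoeffding's inequality [8], the relative frequency of an event in $n$ independent trials exceeds its probability by $\eta$ or more with probability at most $e^{-2n\eta^2}$. The same bound holds for downward deviations.

## 3. The Sample Complexity

We first state the main results. Their lower bounds are proved in this section, and their upper bounds in Section 4.

THEOREM 1. *For all $k\ge2$ and $0<\alpha_*\le\alpha<1$,*
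$$\lambda_\delta(\hat\alpha^{k-1}-1)\ \le\ S(k,\alpha,\alpha_*,\delta)\ =\ O\big(\hat\alpha^k(k\hat\alpha_*+1/\gamma)\ln(k\hat\alpha/\delta)\big),$$
*with an absolute implied constant. If $k$ is even and $\alpha\le1/2$, then also*
$$S(k,\alpha,\alpha_*,\delta)\ \ge\ \frac{\lambda_\delta}{5k}\,\hat\alpha_*\hat\alpha^{k-3}.$$

THEOREM 2. *Fix $k\ge2$, $\alpha\in(0,1)$ and $\delta$, and let*
$$K=\max\Big\{\frac rk\,\hat\alpha^{k-r}\ \Big|\ r\ge2,\ r\text{ divides }k\Big\}.$$
*Then $S=S(k,\alpha,\alpha_*,\delta)$ satisfies*
$$K\lambda_\delta\ \le\ \liminf_{\alpha_*\to0}\alpha_*S\ \le\ \limsup_{\alpha_*\to0}\alpha_*S\ \le\ \max\{K,1/\gamma\}\ln(1/\delta).$$

If $\alpha\le1/2$, then $r\alpha^r$ decreases for $r\ge2$. In that case the maximum defining $K$ is attained at the least prime factor of $k$. If $k$ is prime, then $K=1$ for every $\alpha$.

### 3.1. Masking

Let $1\le m<k$. We say that $(\pi_m,d')$ *masks* $(\pi_k,d)$ *with defect* $\varepsilon$ if

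- the strings shorter than $k$ have total probability $\varepsilon$ under $P_{\pi_m,d'}$, and
- conditioning $P_{\pi_m,d'}$ on length at least $k$ gives exactly $P_{\pi_k,d}$.

LEMMA 1. *Let $d,d'\in\mathcal D(\alpha_*)$, and let $(\pi_m,d')$ mask $(\pi_k,d)$ with defect $\varepsilon$. Then every $(\alpha_*,\delta)$-learner has $E[N]\ge\lambda_\delta(1/\varepsilon-1)$ on $(\pi_k,d)$.*

Proof. Let $\Pr$ refer to $(\pi_k,d)$, and let $A$ be the event that the output is $\pi_k$. Every sequence of $n$ examples is at least $(1-\varepsilon)^n$ times as likely under $(\pi_m,d')$, where this output is wrong. Hence, by Jensen's inequality,
$$\delta\ \ge\ \sum_n(1-\varepsilon)^n\Pr(A,\,N=n)\ \ge\ (1-\delta)(1-\varepsilon)^{E[N\mid A]}.$$
Now use $E[N]\ge(1-\delta)E[N\mid A]$ and $-\ln(1-\varepsilon)\le\varepsilon/(1-\varepsilon)$. ∎

To obtain masking, we need a sum of $m$ i.i.d. lengths that becomes a sum of $k$ i.i.d. lengths when its smallest values are cut off. The next lemma reduces this to locating the zeros of a polynomial.

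LEMMA 2. *Let $1\le m<k$. Let $q(z)=\sum_{j\ge1}q_jz^j$ have positive coefficients and converge for $|z|<1$. Write*
$$q(z)^m=H(z)+z^k\Psi(z),$$
*where $H$ is a polynomial of degree less than $k$. Suppose that*
$$\Psi(z)=\Psi(0)\,(1-z)^{-n}\prod_i(1-y_iz)$$
*for an integer $n$ and finitely many complex numbers $y_i$ with*
$$\operatorname{Re}\sum_iy_i^s<n\qquad\text{for all integers }s\ge1.\tag{1}$$
*Then for every $\theta\in(0,1)$ there are distributions $d,d'$ with full support, finite expected length and $\beta(d)=\beta(d')=1/|\mathcal A|$ such that $(\pi_m,d')$ masks $(\pi_k,d)$. The length under $d'$ has generating function $q(\theta z)/q(\theta)$, and*
$$\alpha(d')=\frac{q_1\theta}{q(\theta)},\qquad \alpha(d)^k=\frac{\Psi(0)}{\Psi(\theta)},\qquad \varepsilon=\frac{H(\theta)}{q(\theta)^m}.\tag{2}$$

Proof. Consider the formal power series
$$\Gamma(z)=\ln\frac{\Psi(z)}{\Psi(0)}=\sum_{s\ge1}\Big(n-\sum_iy_i^s\Big)\frac{z^s}{s}.$$
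Its coefficients are real because those of $\Psi$ are, and they are positive by (1). So $f(z)=z\exp(\Gamma(z)/k)$ has positive coefficients in all degrees from $1$ on. They are bounded by those of $z\Psi(z)/\Psi(0)$, and hence $f$ converges for $|z|<1$. Moreover, $f(z)^k=z^k\Psi(z)/\Psi(0)$.

Let the lengths under $d$ and $d'$ have the generating functions $f(\theta z)/f(\theta)$ and $q(\theta z)/q(\theta)$, respectively. Given its length, let a string be uniformly distributed.

Then the examples of $(\pi_k,d)$ and $(\pi_m,d')$ are also uniform given their length. Their lengths have generating functions proportional to $(\theta z)^k\Psi(\theta z)$ and to $H(\theta z)+(\theta z)^k\Psi(\theta z)$. This proves the masking. The formulas (2) follow, since $\alpha(d)=\theta/f(\theta)$. ∎

### 3.2. Masking with One Variable Fewer

THEOREM 3. *For every $k\ge2$ and $\alpha\in(0,1)$ there are $d,d'\in\mathcal D(\alpha)$ with full support such that $(\pi_{k-1},d')$ masks $(\pi_k,d)$ with defect $\alpha^{k-1}$. For both pairs, $E[\Lambda]\le\hat\alpha k^2$.*

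Proof. Let $m=k-1$ and $q(z)=zQ(z)$, where
$$Q(z)=1+\frac1m\Big(z+\frac z{1-z}\Big).$$
Then $H(z)=z^m$, $\Psi(0)=2$, and
$$\Psi(z)=\frac{Q(z)^m-1}{z}=\frac1z\prod_{\omega^m=1}(Q(z)-\omega).$$

We verify (1) with $n=m$. The root $\omega=1$ contributes the factor
$$\frac{Q(z)-1}{z}=\frac2m\cdot\frac{1-z/2}{1-z}.$$
For $\omega\ne1$, put $v=1/(m(\omega-1))$. Then
$$Q(z)-\omega=(1-\omega)\,\frac{1-(1+2v)z+vz^2}{1-z}=(1-\omega)\,\frac{(1-y_+z)(1-y_-z)}{1-z},$$
where $y_\pm=\frac12+v\pm\sqrt{\frac14+v^2}$.

Since $\operatorname{Re}\omega<1$ and $|\omega-1|\ge4/m$, we have $v=-a+b\mathrm i$ with $0<a\le1/4$ and $|b|\le1/4$. Thus $\operatorname{Re}(y_++y_-)=1-2a\le1$. By the parallelogram law,
$$\begin{aligned}|y_+|^2+|y_-|^2&=2\left|\tfrac12+v\right|^2+2\left|\tfrac14+v^2\right|\\&\le2\left(\tfrac14-a+a^2+b^2\right)+2\left(\tfrac14+a^2-b^2+2a|b|\right)\\&=1-2a(1-2a-2|b|)\ \le\ 1.\end{aligned}$$
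Hence $|y_+|^s+|y_-|^s\le1$ for all $s\ge2$. Summing over $\omega$, the left side of (1) is at most $2^{-s}+(m-1)<m$ for all $s\ge1$.

Next, put $X=m(\hat\alpha-1)$, and choose $\theta$ with $\theta+\theta/(1-\theta)=X$. Then $Q(\theta)=\hat\alpha$, and (2) gives
$$\alpha(d')=\alpha,\qquad\varepsilon=\alpha^m,\qquad\alpha(d)^k=\alpha^m\,\frac{2\theta}{1-\alpha^m}.$$
To get $\alpha(d)\ge\alpha$, it suffices to show $1-\alpha^m\le2\theta$. This is clear for $\theta\ge1/2$. For $\theta<1/2$ we have
$$X=2\theta+\sum_{s\ge2}\theta^s\le\sum_{s\ge1}\frac{(2\theta)^s}{s}=-\ln(1-2\theta),$$
and so $\alpha^m=(1+X/m)^{-m}\ge e^{-X}\ge1-2\theta$.

Finally, under $(\pi_m,d')$ the expectation of $\Lambda-m$ is
$$\frac{m\theta Q'(\theta)}{Q(\theta)}=\alpha\Big(\theta+\frac\theta{(1-\theta)^2}\Big)\le\frac{\alpha X}{1-\theta}\le\alpha X(1+X).$$
Conditioning on $\Lambda>m$ divides it by $1-\alpha^m\ge X/(1+X)$. Since $1+X\le m\hat\alpha$, both expected lengths are at most $m+\hat\alpha m^2\le\hat\alpha k^2$. ∎

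Theorem 3 and Lemma 1 give the first lower bound of Theorem 1. The same pair also limits learners that never have to stop.

COROLLARY 1. *Let $k\ge2$ and $\alpha\in(0,1)$. Every learner that identifies $\pi_{k-1}$ and $\pi_k$ in the limit has expected stage of convergence at least $\hat\alpha^{k-1}/6$ on one of the two pairs in Theorem 3. In particular, for constants $1\le b<\hat\alpha$ and $c$, no learner has expected total learning time $O(b^kE[\Lambda]^c)$ for all $k$, all $\pi\in Pat_k$ and all $d\in\mathcal D(\alpha)$.*

Proof. Let $n=\lfloor\hat\alpha^{k-1}/2\rfloor$, so that $(1-\varepsilon)^n\ge1/2$. The case $n=0$ is trivial. Under $(\pi_k,d)$, the $n$-th hypothesis is either wrong with probability at least $1/3$, or correct with probability at least $2/3$. In the second case, it is wrong under $(\pi_{k-1},d')$ with probability at least $1/3$. So one of the two expectations is at least $(n+1)/3$. The last assertion follows from $E[\Lambda]\le\hat\alpha k^2$. ∎

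### 3.3. Masking by a Divisor

If $\alpha_*$ is small, a much smaller defect is possible. One variable of the masking pattern imitates $r$ variables of the target, and only very rarely takes a single letter as its value.

THEOREM 4. *Let $k=rm$ with integers $r\ge2$ and $m\ge1$, and let $0<t\le1/5$. Suppose that $\alpha_*\le t\alpha^r/m$ and $\alpha^r+\alpha_*<1$. Then there are $d\in\mathcal D(\alpha)$ and $d'\in\mathcal D(\alpha_*)$ with full support such that $(\pi_m,d')$ masks $(\pi_k,d)$ with defect at most $e^{2t}m\alpha_*\alpha^{k-r}$. For both pairs, $E[\Lambda]\le2\hat\alpha k^3/t$. Consequently,*
$$S(k,\alpha,\alpha_*,\delta)\ \ge\ e^{-4t}\lambda_\delta\,\frac rk\,\hat\alpha_*\hat\alpha^{k-r}.$$

Proof. Put $h=\alpha_*\hat\alpha^r$, so that $mh\le t$. Put $\xi=t/k^2$ and
$$B(z)=1+\frac{\xi z}{1-z}=\frac{1-(1-\xi)z}{1-z}.$$
Choose $\theta\in(0,1)$ with $B(\theta)^r=1/(\alpha^r+\alpha_*)$. Let $\zeta=h\theta^{r-1}$ and
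$$q(z)=(\zeta z+z^r)B(z)^r .$$

We first bound $H$. The summand $z^kB(z)^k$ of $q(z)^m$ does not contribute to $H$, and neither do the terms of $B$ of degree $k$ or more. For real $z\in[\theta,1]$ we have $\zeta z^{1-r}\le h$, and therefore
$$H(z)\le z^k\big((1+h)^m-1\big)(1+k\xi)^k\le z^k\,mh\,e^{2t}.\tag{3}$$
Since $H$ has non-negative coefficients, $|H(z)|\le te^{2t}<0.3$ on the unit circle.

For $|z|=1$ and $z\ne1$, we have $\operatorname{Re}B(z)=1-\xi/2$. Hence
$$|q(z)^m|\ge(1-h)^m(1-\xi/2)^k\ge1-t-\frac t{2k}\ge0.75 .$$
Consider the polynomials
$$g_1(z)=(1-z)^kq(z)^m=(\zeta z+z^r)^m\big(1-(1-\xi)z\big)^k,\qquad g_2(z)=(1-z)^kH(z).$$
We have $|g_2|<|g_1|$ on the whole unit circle, since also $g_2(1)=0\ne g_1(1)$. The polynomial $g_1$ has exactly $k$ zeros inside the circle. By Rouché's theorem, so does
$$g_1(z)-g_2(z)=z^k(1-z)^k\Psi(z),$$
and it has none on the circle. The factor $z^k$ accounts for all $k$ zeros. Thus $(1-z)^k\Psi(z)$ is a polynomial of degree at most $k$ without zeros in the closed unit disc. So there are at most $k$ numbers $y_i$, all of modulus less than $1$, and (1) holds with $n=k$.

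By the choice of $\theta$ we have $q(\theta)=\theta^r\hat\alpha^r$. Moreover, $q_1=\zeta$, $\Psi(0)\ge1$ and $\Psi(\theta)\le q(\theta)^m/\theta^k=\hat\alpha^k$. Now (2) and (3) give
$$\alpha(d')=\alpha_*,\qquad\alpha(d)\ge\alpha,\qquad\varepsilon\le mhe^{2t}\alpha^k=e^{2t}m\alpha_*\alpha^{k-r}.$$
In particular $\varepsilon\le te^{2t}\le3t/2$, so $1-\varepsilon\ge e^{-2t}$. Lemma 1 yields the bound on $S$.

Finally, $\theta B'(\theta)/B(\theta)\le1/(1-\theta)\le B(\theta)/\xi\le\hat\alpha/\xi$. So $E[\Lambda]\le k+\hat\alpha k^3/t$ under $(\pi_m,d')$. Conditioning increases this by a factor of at most $1/(1-\varepsilon)\le1/0.7$, which gives the stated bound. ∎

*Proof of the remaining lower bounds in Theorems 1 and 2.* For Theorem 2, apply Theorem 4 with the best divisor $r$. Let $\alpha_*\to0$ and then $t\to0$.

For Theorem 1, let $k$ be even and $\alpha\le1/2$. If $\alpha_*\le2\alpha^2/(5k)$, apply Theorem 4 with $r=2$ and $t=1/5$. Otherwise
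$$\frac{\hat\alpha_*\hat\alpha^{k-3}}{5k}<\frac{\hat\alpha^{k-1}}2\le\hat\alpha^{k-1}-1,$$
and the first lower bound applies. ∎

## 4. Stochastic Finite Learning with Weak Domain Knowledge

The learner of [12] waits until a shortest example of the target is likely to have appeared. Our learners only wait until some example is likely to have contradicted a wrong hypothesis.

### 4.1. A Stopping Rule

Let $Z$ be the number of variables of the target that receive a single letter.

LEMMA 3. *For all $j>|\pi|$ and all integers $s\ge1$,*
$$\Pr(\Lambda=j,\ Z<s)\le\frac{s}{\alpha(d)}\Pr(\Lambda<j).$$

Proof. Take a length vector of level $j$ with fewer than $s$ entries equal to $1$. Reset its first entry greater than $1$ to $1$. The new vector has a lower level, and its probability is at least $\alpha(d)$ times that of the old one.

The new vector has at most $s$ entries equal to $1$. Once we know which of them was reset, the level $j$ determines its old value. So every vector arises at most $s$ times. ∎

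LEMMA 4. *Let $d\in\mathcal D(\alpha_*)$, and let $\tau\ne\pi$ be a hypothesis of the LWA with $\kappa$ variables. Given that a fresh example has length at most $|\tau|$, it refutes $\tau$ with probability at least $1/R(\kappa)$, where*
$$R(\kappa)=(\kappa+1)\hat\alpha_*+1/\gamma .$$

Proof. Let $j=|\tau|$, and let $c$ and $\rho$ be the probabilities of confirmation and refutation. We have
$$\Pr(\Lambda=j,\ Z\le\kappa)\le(\kappa+1)\hat\alpha_*\rho .$$
For $j>|\pi|$ this follows from Lemma 3. For $j=|\pi|$ the event is empty, because $\pi$ then has more than $\kappa$ variables.

Now condition on a length vector of level $j$ with $Z>\kappa$. For each variable that receives a single letter, pick one position that it occupies in the example. The letters at these $Z$ positions are independent. In $\tau$, either one of the positions carries a letter, or two of them carry the same variable. In both cases the example refutes $\tau$ with conditional probability at least $\gamma$. Thus confirmations with $Z>\kappa$ have total probability at most $(1/\gamma-1)\rho$.

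Adding the two bounds gives $c+\rho\le R(\kappa)\rho$. ∎

Note that $R(\kappa)$ does not depend on the unknown target. This allows the following rule.

***Algorithm* 1.** Run the LWA. Let $\tau_i$ be its $i$-th distinct hypothesis, and let $\kappa_i$ be the number of variables of $\tau_i$. Output $\tau_i$ and stop as soon as it has been confirmed
$$t_i=\big\lceil R(\kappa_i)\ln(i(i+1)/\delta)\big\rceil$$
times after its creation without being refuted.

THEOREM 5. *Algorithm 1 is an $(\alpha_*,\delta)$-learner. For $k\ge1$, $\pi\in Pat_k$ and $d\in\mathcal D(\alpha)$ with $\alpha\ge\alpha_*$, it satisfies*
$$E[N]=O\big(\hat\alpha^k(k\hat\alpha_*+1/\gamma)\ln(k\hat\alpha/\delta)\big).$$
*Its expected total learning time is $O(E[N]\,E[\Lambda])$.*

Proof. Condition on the examples up to the creation of $\tau_i$. If $\tau_i\ne\pi$, then by Lemma 4 it is output with probability at most
$$(1-1/R(\kappa_i))^{t_i}\le\frac{\delta}{i(i+1)}.$$
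These bounds sum to $\delta$. If the target has no variables, the algorithm clearly stops. So let $k\ge1$.

Let $I$ be the index of the hypothesis $\pi$ in an unstopped run of the LWA. After the creation of $\pi$, each example confirms it with probability at least $\alpha^k$. Hence
$$E[N]\le E[C]+\hat\alpha^kE[t_I].\tag{4}$$

To bound $I$, let $F_j=\Pr(\Lambda<j)$ and $a_j=\Pr(\Lambda=j)/F_j$ for $j>|\pi|$. The expected number of examples of length $j$ before the first shorter example is $a_j$. This bounds the expected number of hypotheses of length $j$. Lemma 3 with $s=k$ gives $a_j\le k\hat\alpha$. Using $a_j\le(1+a_j)\ln(1+a_j)$ and $1+a_j=F_{j+1}/F_j$, we get
$$\sum_{j>|\pi|}a_j\le(1+k\hat\alpha)\sum_{j>|\pi|}\ln\frac{F_{j+1}}{F_j}\le(1+k\hat\alpha)\,k\ln\hat\alpha .$$
There are at most $k+1$ hypotheses of length $|\pi|$. Therefore $E[I+1]\le5k^2\hat\alpha^2$, and Jensen's inequality gives
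$$E[t_I]\le1+R(k)\big(2\ln(5k^2\hat\alpha^2)+\ln(1/\delta)\big).$$
Inserting this and Proposition 1 into (4) proves the bound on $E[N]$. In particular, the algorithm stops with probability one.

Each example is processed in linear time. By Wald's identity, the examples read have expected total length $E[N]E[\Lambda]$. ∎

This completes the proof of Theorem 1.

One might wish to bound $I$ by the number $U$ of union operations, i.e., of examples before convergence that are as long as the current hypothesis. Theorem 5(1) of the manuscript of [12] states $E[U]=O(\hat\alpha k+\log_{1/\beta}k)$. We have not used this estimate, because it is too small.

To see this, take $\pi_k$ and $d(u)=(2|\mathcal A|)^{-|u|}$. For $i\ge1$,
$$\frac{\Pr(\Lambda=k+i)}{\Pr(\Lambda=k+i-1)}=\frac{k+i-1}{2i}\ge\frac k{2i}.$$
Summing a geometric series gives $a_{k+i}\ge k/(2i)-1$ for $i\le k/4$. Among the examples of length $k+i$ that precede the first shorter one, all but the first cause a union. Hence
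$$E[U]\ge\sum_{1\le i\le k/4}(a_{k+i}-1)\ge\tfrac12k\ln k-O(k).$$
Proposition 1 is not affected.

### 4.2. The Optimal Leading Term

We now show that divisors are the only source of defects as small as those in Theorem 4, apart from a case that costs at most $\hat\alpha_*/\gamma$.

Let $\tau$ be a pattern with at least two variables. Let $x$ be a variable of $\tau$, and let $y\ne x$ be a letter or a variable of $\tau$. The *test event* $T_{x,y}$ consists of the strings in $L(\tau)_{min}$ in which $x$ and $y$ have different values. We call $\tau$ *$\eta$-witnessed* if all its test events have probability at least $\eta$ under $P_{\pi,d}$.

LEMMA 5. *Let $d\in\mathcal D(\alpha_*)$ and $0<\eta\le1/10$. Let $\tau\ne\pi$ be $\eta$-witnessed and have $\kappa\ge2$ variables. Put $c=\Pr(w\in L(\tau)_{min})$ and $\phi=\Pr(w\notin L(\tau))$. Then at least one of the following holds:*

(a) $\phi\ge\eta^3$;

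(b) $\phi\ge\alpha_*\gamma$;

(c) $\phi\ge\frac\kappa r\,\alpha_*\big((1-2\eta)c\big)^{1-r/\kappa}$ *for some divisor $r\ge2$ of $\kappa$.*

Proof. Assume $\phi<\eta^3$. Let $\pi$ have $k$ variables. We have $k\ge1$, since no single string lies in all test events. Let $\mu$ be the distribution of the length vector, and let $V$ be the finite set of vectors of level $|\tau|$. Then $\mu(V)\ge c\ge\eta$, and the lower levels have total probability at most $\phi$.

*Step 1: One constant vector carries almost all of $V$.* Let $A,B\subseteq V$ be disjoint. A vector that lies coordinatewise below a member of $A$ and below a member of $B$ has level less than $|\tau|$. Harris's inequality, applied to the downward closures of $A$ and $B$, therefore gives
$$\mu(A)\mu(B)\le\phi.\tag{5}$$

Suppose that no vector in $V$ has probability above $\frac23\mu(V)$. Then $V$ can be split into two parts of probability at least $\mu(V)/3$ each. By (5), $\phi\ge\eta^2/9$, a contradiction. So some $\mathbf l\in V$ has $\mu(\mathbf l)>\frac23\eta$. Applying (5) again, we obtain $\mu(V\setminus\{\mathbf l\})\le\frac32\eta^2$.

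If $\mathbf l$ had two different entries, we could replace the larger by the smaller. The resulting vector would have a lower level and probability at least $\mu(\mathbf l)^2>\phi$, which is impossible. Hence $\mathbf l=(\ell,\dots,\ell)$.

Let $G$ be the event that the length vector is $\mathbf l$, and let $b=\Pr(|u_1|=\ell)$. Then
$$b^k=\Pr(G)\ge c-\tfrac32\eta^2\ge(1-2\eta)c.\tag{6}$$

*Step 2: The structure of $\tau$.* For all positions $s,s'$ of $\tau$ and all letters $a$, we claim that
$$\begin{aligned}\tau(s)=a&\iff\Pr(G,\ w(s)\ne a)\le\phi,\\ \tau(s)=\tau(s')&\iff\Pr(G,\ w(s)\ne w(s'))\le\phi.\end{aligned}\tag{7}$$
If the two symbols on the left are equal, then the event on the right implies $w\notin L(\tau)$. If they differ, then the corresponding letters differ on a test event or on all of $L(\tau)_{min}$. The intersection of that set with $G$ has probability at least $\eta-\frac32\eta^2>\phi$. This proves (7).

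Given $G$, the strings $u_1,\dots,u_k$ are i.i.d. and occupy fixed blocks of $\ell$ positions. By (7), $\tau$ has the letters of $\pi$ outside these blocks. All blocks of the $i$-th variable carry the same subpattern $\sigma_i$ of $\tau$. Since the $u_i$ are identically distributed, (7) also shows that the $\sigma_i$ are renamings of one pattern $\sigma$.

Different $\sigma_i$ share no variable. Indeed, let $\tau(s)=\tau(s')$ for positions in blocks of different variables. By independence,
$$\phi\ge\Pr(G,\ w(s)\ne w(s'))\ge\min_{a\in\mathcal A}\Pr(G,\ w(s)\ne a),$$
so $\tau(s)$ is a letter by (7).

Thus $\kappa=rk$, where $r\ge1$ is the number of variables of $\sigma$. Moreover, $\ell\ge2$, since otherwise $\sigma$ is a single variable and $\tau=\pi$.

*Step 3: The case $r\ge2$.* If one substitution has length $1$ and all others have length $\ell$, the example is shorter than $\tau$. Hence $\phi\ge k\alpha_*b^{k-1}$. By (6) and $k=\kappa/r$, this gives (c).

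*Step 4: The case $r=1$.* Suppose that $\sigma$ ends with a letter $a$. Let $v$ be the part of $\pi$ after its last variable occurrence. Every string in $L(\tau)$ ends with $av$. With probability at least $\alpha_*\gamma$, that last variable receives a single letter other than $a$. So (b) holds. The same argument applies if $\sigma$ begins with a letter.

Otherwise, the only variable of $\sigma$ occurs $h\ge2$ times in $\sigma$. Let $g=\gcd(\nu_1,\dots,\nu_k)$. The number of occurrences of each variable in $\tau$ is a multiple of $hg$. So all strings in $L(\tau)$ have the same letter counts modulo $hg$.

Choose $i$ such that $hg$ does not divide $\nu_i$, and fix all substitutions except $u_i$. Changing $u_i$ from one letter to another changes two letter counts by $\nu_i$. Thus at most one letter for $u_i$ puts the example into $L(\tau)$, and (b) holds again. ∎

The next learner first checks that its hypothesis is witnessed, and then waits as long as Lemma 5 requires. Put $n=\lceil\hat\alpha_*^{1/4}\rceil$ and $\eta=1/n$. We assume that $\alpha_*$ is so small that $n\ge10$ and $2e^{-2n}\le\eta\delta$.

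***Algorithm* 2.**

1. Run the LWA on $n$ examples. Let $\tau$ be the result, and let $\kappa$ be its number of variables. If $\kappa<2$, go to Step 4.

2. Read $n^3$ new examples. If some test event of $\tau$ has relative frequency below $2\eta$, go to Step 4. Otherwise, let $\bar c$ be the relative frequency of $L(\tau)_{min}$, and put $\tilde c=(1-2\eta)(\bar c-\eta)$.

3. Compute
$$\phi_0=\min\Big\{\eta^3,\ \ \alpha_*\gamma,\ \ \min_{r\mid\kappa,\ r\ge2}\frac\kappa r\,\alpha_*\,\tilde c^{\,1-r/\kappa}\Big\}.$$
Read $\big\lceil\phi_0^{-1}\ln\frac1{(1-2\eta)\delta}\big\rceil$ new examples. If all of them lie in $L(\tau)$, output $\tau$ and stop.

4. Run Algorithm 1 on new examples, with $\eta\delta$ in place of $\delta$.

Step 3 tests membership in $L(\tau)$, which is NP-complete [1]. For this algorithm we therefore bound only the number of examples.

THEOREM 6. *For all sufficiently small $\alpha_*$, Algorithm 2 is an $(\alpha_*,\delta)$-learner. Fix $k\ge2$, $\alpha$ and $\delta$, and let $K$ be as in Theorem 2. As $\alpha_*\to0$, uniformly for $\pi\in Pat_k$ and $d\in\mathcal D(\alpha)$,*
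$$E[N]\le(1+o(1))\max\{K,1/\gamma\}\,\hat\alpha_*\ln(1/\delta).$$

Proof. First, let $\pi$ be any pattern and $d\in\mathcal D(\alpha_*)$. The algorithm stops with probability one by Theorem 5. Condition on a result $\tau\ne\pi$ of Step 1 with $\kappa\ge2$.

If $\tau$ is not $\eta$-witnessed, then one fixed test event has probability below $\eta$. By Hoeffding's inequality, $\tau$ then passes Step 2 with probability at most $e^{-2n}$. Likewise, $\bar c-\eta>c$ has probability at most $e^{-2n}$. Outside these two cases, Lemma 5 gives $\phi\ge\phi_0$ whenever Step 3 is reached. That step then outputs $\tau$ with probability at most $(1-2\eta)\delta$. Including Step 4, the total error probability is at most
$$2e^{-2n}+(1-2\eta)\delta+\eta\delta\le\delta .$$

Now let $\pi\in Pat_k$ and $d\in\mathcal D(\alpha)$. The pattern $\pi$ has at most $k(k+|\mathcal A|)$ test events, each of probability at least $\alpha^k\gamma$. If all of them occur in Step 1, then $\tau=\pi$. Together with Hoeffding's inequality, this shows that with probability $1-e^{-\Omega(n)}$ the algorithm reaches Step 3 with
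$$\tau=\pi\qquad\text{and}\qquad\tilde c\ge(1-2\eta)(\alpha^k-2\eta).$$
In this case it stops in Step 3. Since $n^3=o(\hat\alpha_*)$, Steps 1 and 2 read $o(\hat\alpha_*)$ examples, and
$$1/\phi_0\le(1+o(1))\max\{K,1/\gamma\}\,\hat\alpha_* .$$

It remains to consider the exceptional event, which depends only on Steps 1 and 2. Whenever Step 3 is reached, $\tilde c\ge\eta/2$. Since $\hat\alpha_*\le n^4$, that step reads a number of examples polynomial in $n$. By Theorem 5, so does Step 4 on average. Hence the exceptional event contributes $o(1)$ to $E[N]$. ∎

This completes the proof of Theorem 2.

## 5. Conclusions

We have examined the exponential terms in the bounds of Rossmanith and Zeugmann. The term $\hat\alpha^k$ belongs to the learning problem itself, even for examples of polynomial expected length. The terms $\hat\alpha_*^k$ and $\hat\alpha_*^{|\pi|}$ can be replaced by $\hat\alpha_*\hat\alpha^k$, at the cost of a factor of about $k$. The remaining factor $\hat\alpha_*$ is necessary, and its coefficient as $\alpha_*\to0$ is governed by the divisors of $k$.

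Some questions remain open. For even $k$ and fixed $\alpha\le1/2$, the bounds in Theorem 1 still differ by a factor $O(k^2\log k)$. For odd $k$, Theorem 2 gives the behavior as $\alpha_*\to0$, but we have not determined how small $\alpha_*$ must be for it to set in. Our lower bounds compare patterns with different numbers of variables, so they cover learners that know an upper bound on $k$, but not learners that know $k$ exactly. Finally, the hard distributions depend on $k$. They give no exponential lower bound for a single fixed distribution such as the uniform one.
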